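# NEWTON'S METHOD WITH SMOOTH NCP-FUNCTIONS: GENERIC CONVERGENCE WITHOUT STRONG REGULARITY

Claude

*Autonomous unpublished manuscript*

**Abstract**

For NCP-functions that are smooth off the origin, Kummer showed that the usual regularity hypothesis of the generalized Newton method is equivalent to strong regularity of the problem $u(x)\ge0$, $v(x)\ge0$, $\langle u(x),v(x)\rangle=0$. We show that, generically, the method converges fast without this hypothesis. Take the Fischer–Burmeister function, or any semialgebraic, positively homogeneous NCP-function that is analytic with nonnegative, nonzero gradient off the origin. Let $u,v\in C^3$, and prescribe their values at a solution, with any number of degenerate indices. For almost all first and second derivatives of $(u,v)$ at the solution, the undamped Newton method converges with Q-order two from all starting points within distance $r$, except for a proportion $O(r^\eta)$, $\eta>0$. Neither of the two exceptional sets can be dropped. Both $u$ and $v$ are taken generic, so structured classes such as $v(x)=x$ are not covered.

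**Keywords:** complementarity, generalized Newton methods, Fischer–Burmeister function, strong regularity, degenerate solutions, generic convergence.

**Mathematics Subject Classification:** 90C33, 49M15, 65H10.

## 1 Introduction

Given $z=(u,v):\mathbb R^n\to\mathbb R^{2n}$, the nonlinear complementarity problem (NCP) asks for $x$ with

$$u(x)\ge0,\quad v(x)\ge0,\quad\langle u(x),v(x)\rangle=0.\tag{1.1}$$

An NCP-function $g:\mathbb R^2\to\mathbb R$ vanishes exactly on the two nonnegative half-axes. With $z_i=(u_i,v_i)$ and $h_i=g\circ z_i$, problem (1.1) becomes $h(x)=0$, and one iterates

$$x^{k+1}=x^k-Dh(x^k)^{-1}h(x^k).\tag{1.2}$$

A generalized derivative replaces $Dh$ at points of nondifferentiability.

Let $x^*$ be a solution and $\beta=\{i: z_i(x^*)=0\}$ its set of degenerate indices. Let $J(\alpha)$ be the matrix with rows $(1-\alpha_i)Du_i(x^*)+\alpha_iDv_i(x^*)$, where $\alpha_i=1$ if $u_i(x^*)>0$, $\alpha_i=0$ if $v_i(x^*)>0$, and $\alpha_i\in[0,1]$ if $i\in\beta$. The solution is *strongly regular* if and only if all $J(\alpha)$ are nonsingular [13, Lemma 2.2]. It is *b-regular* if those with $\alpha\in\{0,1\}^n$ are nonsingular.

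Kummer [13, Theorem 4.3] determined when all potential Newton matrices near $x^*$ have uniformly bounded inverses. For $g=\min\{s,t\}$, this means b-regularity. For the functions of his class that are $C^1$ off the origin, such as the Fischer–Burmeister function [8]

$$g_{FB}(s,t)=s+t-\sqrt{s^2+t^2},$$

it means strong regularity. The difference is large. Almost every derivative $Dz(x^*)$ is b-regular, while a standard Gaussian one is strongly regular with probability at most $2^{-|\beta|}$ (§5).

For convergence, it suffices that the limiting Jacobians of $h$ itself are nonsingular (BD-regularity), see Qi [15] and, for NCP's, [6]. Izmailov and Kurennoy [11] determined the relations among these conditions. At singular solutions, Griewank [10] obtained linear convergence of Newton's method from starlike domains of density one. Oberlin and Wright [14] and Fischer, Izmailov and Jelitte [9] extended this theory to differentiable reformulations of NCP's. Fast convergence under weaker conditions is known for other iterations, which use active sets [5] or correction steps [7].

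Here we keep the iteration (1.2) and remove the regularity hypothesis, at the price of two small exceptional sets. Our main result is Theorem 5.2:

*Let $g$ satisfy (2.1) and (2.2) below, let $z\in C^3$, and prescribe $z(x^*)$. For almost every pair $(Dz(x^*),D^2z(x^*))$, the iteration (1.2) is well defined and satisfies*

$$|x^{k+1}-x^*|\le|x^k-x^*|^{2-\varepsilon_k},\qquad\varepsilon_k=0.1\cdot0.975^k,\tag{1.3}$$

*for all $x^0$ in the ball of radius $r$ around $x^*$, except for a proportion $O(r^\eta)$.*

In this sense, smooth NCP-functions work at almost all solutions, as the minimum function does. The theorem applies to solutions that are not BD-regular and are limits of points with singular Newton matrices (Proposition 5.3).

The idea is as follows. Near $x^*$, a Newton step is close to a map $T$ that is homogeneous of degree two. This map squares the distance to $x^*$, up to a factor that is large near singular Newton matrices. So we must show that the directions of the iterates approach the singular set more slowly than $\exp(-c2^k)$. A bound on logarithmic derivatives shows that a very close approach requires strong contraction in earlier steps. By varying the data in ways that leave the last steps undisturbed, we put a delay into this relation. The delay brings the rate down to $\exp(-c\,1.95^k)$.

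In §2 we introduce $T$. The bound in §3 is a real analogue of Nevanlinna's lemma on the logarithmic derivative. In §4 we control the orbits of $T$. Using parameters to control returns to a critical set is an idea from one-dimensional dynamics, see [2]. In §5 we pass from $T$ to (1.2) by pulling back orbits, as in the construction of Böttcher coordinates, see [4].

**Example.** The null set of derivatives cannot be replaced by the set of those that are not b-regular. Let $g=g_{FB}$, $x=(s,t)$, $p=t-t^2$, and

$$z_1=(p+s,\ p-s),\qquad z_2=(1-t^2,\ 2t).$$

The solution $x^*=0$ is b-regular, and $h=(2p-\sqrt{2s^2+2p^2},\ 2p)$. If $s\neq0$ and $0<|t|<\frac12$, one Newton step leads to $(0,-t^2/(1-2t))$. There $h$ is smooth and $\partial h/\partial s=0$. Hence the second Newton matrix is singular for almost every starting point near $x^*$.

**Notations.** We assume $n\ge2$. Norms are Euclidean, $B(x,r)$ is a closed ball, $\hat x=x/|x|$, and $\theta^\perp$ is the rotation of $\theta\in\mathbb R^2$ by a right angle. "Almost every" refers to Lebesgue measure. The letters $c$ and $K$ denote small and large positive constants. They may depend on the problem, but not on the point or the iteration index.

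## 2 The homogeneous model of a Newton step

### NCP-functions

Throughout, $g$ is an NCP-function such that

$$g\text{ is positively homogeneous and semialgebraic,}\tag{2.1}$$

$$g\text{ is real analytic on }\mathbb R^2\setminus\{0\},\text{ with }Dg\ge0\text{ and }Dg\ne0\text{ there.}\tag{2.2}$$

Besides $g_{FB}$, examples are $s+t-\sqrt{(s-t)^2+\lambda st}$ with $0<\lambda<4$ [12], and $s+t-(s^p+t^p)^{1/p}$ with even $p$.

We have $Dg(\sigma)\sigma=g(\sigma)$ and $c\le|Dg(\sigma)|\le K$. The gradients at $(1,0)$ and $(0,1)$ are positive multiples of $(0,1)$ and $(1,0)$, respectively. Since $D^2g(\sigma)\sigma=0$, there is an analytic function $\chi$ on the unit circle with

$$D^2g(\sigma)(\xi,\xi')=\frac{\chi(\theta)}{|\sigma|}\langle\theta^\perp,\xi\rangle\langle\theta^\perp,\xi'\rangle,\qquad\theta=\hat\sigma.\tag{2.3}$$

Call a unit vector $\theta$ *special* if $g(\theta)=0$, or $\chi(\theta)=0$, or

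$$Dg(\theta)\nu=Dg(\nu)\theta=0\quad\text{for some unit vector }\nu.$$

There are only finitely many special vectors. Indeed, $\chi\not\equiv0$ because $g$ is not linear. In the last case, $\theta$ is a zero of one of the two analytic functions $Dg(\pm Dg(\theta)^\perp)\theta$, and both are positive at $(1,1)/\sqrt2$.

### The model

Let $x^*=0$ and $z\in C^3$. For $i\in\beta$, put $f_i=z_i$ and $g_i=g$. For $i\notin\beta$, put $f_i=h_i$, and let $g_i$ be the identity of $\mathbb R$. Near $0$ we then have $h_i=g_i\circ f_i$, $f_i\in C^3$, and

$$f_i(x)=Z_ix+Q_i(x)+O(|x|^3)$$

with $Z_i$ linear and $Q_i$ quadratic. The *parameter* $\pi=(Z,Q)$ ranges over a Euclidean space $\Pi$. For fixed $z(0)$, the map $(Dz(0),D^2z(0))\mapsto\pi$ is a submersion, because $Dg(z_i(0))\ne0$ for $i\notin\beta$. So it suffices to prove our statements for almost every $\pi$.

The Newton successor $N(x)$ of $x$ solves

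$$Dh(x)N(x)=\big(Dg_i(f_i(x))\,[Df_i(x)x-f_i(x)]\big)_i.\tag{2.4}$$

Keeping the leading terms, we define a matrix $C(x)$ by its rows, a vector $R(x)$, and the *model* $T=T_\pi$:

$$C_i(x)=Dg_i(Z_ix)Z_i,\qquad R_i(x)=Dg_i(Z_ix)Q_i(x),\qquad T(x)=C(x)^{-1}R(x).$$

Let $G(x)$ be the derivative of $R(x)-C(x)y$ with respect to $x$, evaluated at $y=T(x)$. The maps $C,G,R,T$ are positively homogeneous of degrees $0,1,2,2$, and

$$DT(x)=C(x)^{-1}G(x),\qquad G(x)x=2R(x),\qquad C(x)x=H(x):=(g_i(Z_ix))_i.\tag{2.5}$$

Call $x\ne0$ *regular* if $Z_ix\ne0$ for all $i\in\beta$ and both $C(x)$ and $G(x)$ are nonsingular. For regular unit vectors, put

$$\gamma(x)=\min_{|\kappa|=1}|C(x)\kappa|,\qquad\varphi(x)=\min_{\operatorname{dist}(\xi,\mathbb Rx)=1}|G(x)\xi|,$$

$$\Delta(x)=\min\{1,\ \gamma(x),\ \varphi(x),\ |Z_ix|\ (i\in\beta)\}.$$

We extend these three functions to be constant along rays. On the open set of regular pairs $(x,\pi)$ they are positive, semialgebraic and locally Lipschitz.

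**Lemma 2.1.** (*generic parameters*) *Almost every pair $(x,\pi)$ is regular. Almost every $\pi$ has the following properties.*

(a) *Form a matrix by taking, for each $i$, either no row, or all rows of $Z_i$, or (if $i\in\beta$) one row $Dg(\theta)Z_i$ with special $\theta$. Every such matrix has maximal rank.*

(b) *$|H(x)|\ge c|x|$ and $|R(x)|\ge c|x|^2$ for all regular $x$.*

(c) *If $x$ and $y=T(x)$ are regular and $\Delta(y)<c$, then $\operatorname{dist}(\hat x,\mathbb Ry)\ge c$.*

**Proof.** Fix a unit vector $x$. The values $\sigma_i=Z_ix$ and $w_i=Q_i(x)$ are independent linear functions of $\pi$. Suppose they are prescribed so that $\sigma_i\neq0$ for $i\in\beta$, $H(x)\ne0$ and $R(x)\ne0$.

As $Z$ varies, $C(x)$ ranges over all matrices that map $x$ to $H(x)$. Now fix $Z$ with $C(x)$ nonsingular, and vary $Q$. Then $G(x)$ ranges over all matrices that map $x$ to $2R(x)$. To see this, add to $Q_i$ vector multiples of $\lambda(\cdot)\langle x,\cdot\rangle$, where $\lambda$ is a linear form with $\lambda(x)=0$. Both dependences are affine. Therefore

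$$x\text{ is regular for almost every }\pi\text{ with these values }(\sigma,w).\tag{2.6}$$

This proves the first assertion.

Property (a) concerns finitely many matrices whose entries are independent linear functions of $Z$. So it holds almost everywhere. If $H(x)=0$, then $x$ is annihilated by a square matrix of this kind, with special vectors $(1,0)$ or $(0,1)$. Hence (a) implies the first inequality in (b).

Let $\Gamma_i(\sigma)=\{Dg_i(\sigma)\}$, except that $\Gamma_i(0)$, for $i\in\beta$, is the compact set of all gradients of $g$. For a unit vector $x$ and $\tau\in\mathbb R$, let $V(x,\tau)$ be the semialgebraic set of all $\pi$ with

$$\tau g_i(\sigma_i)\in\Gamma_i(\sigma_i)w_i\qquad(i=1,\dots,n).$$

The $i$-th condition is a nontrivial affine equation for $w_i$, unless $i\in\beta$ and $\sigma_i=0$. The latter has codimension two. So $V(x,\tau)$ has codimension at least $n$. The union of the sets $V(x,0)$ over the unit sphere is therefore null. Outside this union, compactness gives the second inequality in (b).

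Discard the null sets found so far. By (2.6) and the preceding count, the remaining part of $V(x,\tau)$ where $x$ or $-x$ is not regular has codimension at least $n+1$. Since $(x,\tau)$ ranges over a set of dimension $n$, the union of these parts is null. Discard it too.

If (c) fails, there are regular unit vectors $x^j\to x$ with regular images $y^j=T(x^j)$ such that $\hat y^j\to\pm x$ and $\Delta(y^j)\to0$. We have

$$|y^j|\,C(x^j)\hat y^j=R(x^j),\qquad C(x^j)\hat y^j\to\pm H(x)\ne0.$$

Along a subsequence, this gives $\pi\in V(x,\tau)$ for some $\tau$. Then $x$ and $-x$ are regular, which contradicts $\Delta(y^j)\to0$. ■

For such parameters and regular $x$, we obtain

$$c|x|^2\le|T(x)|\le K|x|^2/\gamma(x).\tag{2.7}$$

## 3 Logarithmic derivatives of iterates

### Algebraic functions of one variable

We use the Remez inequality [3, §5.1] in the following form. If $a\neq0$ is a real polynomial of degree at most $d$, where $d\ge1$, and $\|a\|$ is its maximum modulus on $[0,1]$, then

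$$\operatorname{meas}\{t\in[0,1]:|a(t)|\le\delta^d\|a\|\}\le4\delta.$$

**Lemma 3.1.** *Let $F$ be locally Lipschitz on an open subset of $(0,1)$. Suppose $P(t,F(t))=0$ for a nonzero polynomial $P$ of degree at most $d$. Then, for $0<\varepsilon<1$,*

$$|F'(t)|\le K_0\,d^5\varepsilon^{-2}|F(t)|$$

*outside a set of measure at most $\varepsilon$. The constant $K_0$ is absolute.*

**Proof.** Almost everywhere on $\{F=0\}$ we have $F'=0$. So we consider only points with $F\neq0$.

Write $P(t,y)=\sum_j a_j(t)y^j$, and put $\delta=\varepsilon/(8(d+1))$. Outside a set of measure at most $\varepsilon/2$, every nonzero coefficient satisfies $\delta^d\|a_j\|<|a_j(t)|\le\|a_j\|$. The terms $a_jF^j$ sum to zero, so the two largest moduli differ by a factor of at most $d$. If their indices are $i\ne j$, then

$$\Big|\log|F(t)|-\frac{\log\|a_j\|-\log\|a_i\|}{i-j}\Big|\le\log d+d\log(1/\delta).$$

Thus $\log|F(t)|$ lies in a fixed set $Y$ of measure $O(d^4/\varepsilon)$.

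All but finitely many values of $\log|F|$ are attained at most $2d$ times. By the area formula, the integral of $|F'/F|$ over $\{\log|F|\in Y\}$ is $O(d^5/\varepsilon)$. Markov's inequality completes the proof. ■

### Iterates of the model

Put $x_k=T_\pi^k(x_0)$ and $p_k=\hat x_k$. On the regular pairs, $(x,\pi)\mapsto(T_\pi(x),\pi)$ is a local diffeomorphism. So it pulls null sets back to null sets. By Lemma 2.1, the open set $U_k$ of all $(x_0,\pi)$ with regular $x_0,\dots,x_k$ has full measure.

Let $\mathcal F_k$ consist of the following functions of $(x_0,\pi)\in U_k$:

$$\text{the coordinates of }p_k,\qquad\gamma(p_k),\qquad\varphi(p_k),\qquad|Z_ip_k|\quad(i\in\beta).$$

We need the following bound for quantifier elimination [1, Theorem 14.16]. Suppose a planar set is defined by an existential formula with $l\ge1$ quantified variables and $s$ polynomials of degree at most $D\ge2$. Then it has a quantifier-free description in which the number and the degrees of the polynomials are at most $(sD)^{O(l)}$.

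**Lemma 3.2.** (*logarithmic derivatives*) *There are a constant $K$ and an almost everywhere finite function $L(x_0,\pi)\ge0$ with the following properties. The function $e^{L/4}$ is locally integrable. Wherever $L$ is finite, each $F\in\mathcal F_k$, $k\geq0$, is defined and differentiable, and*

$$|DF|\le\exp\big(L+K(k+1)^2\big)\,|F|.\tag{3.1}$$

**Proof.** Restrict $F\in\mathcal F_k$ to a line parallel to a coordinate axis. Introduce the iterates as quantified variables. The graph of the restriction is then defined by an existential formula with $O(k+1)$ variables and $O(k+1)$ polynomials of bounded degree.

This graph has no interior. So it lies in the zero set of the product of the nonzero polynomials in a quantifier-free description. The product has degree at most $\exp(K(k+1)^2)$, independently of the line.

Fix a unit cube and $\tau>0$. Apply Lemma 3.1 with $\varepsilon=2^{-k}e^{-\tau}$ on all these lines. Use the theorems of Fubini and Rademacher, and sum over the coordinates, the functions $F$ and the indices $k$. After enlarging $K$, we find that (3.1) holds for all $k$ and $F$, with $2\tau$ in place of $L$, outside a subset of measure $O(e^{-\tau})$.

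Let $L$ be the least nonnegative number for which the assertions hold, or $\infty$ if there is none. The tail bound just proved makes $e^{L/4}$ integrable on the cube. ■

## 4 The approach to the singular set

### Variations that preserve the preceding step

For $\delta=(\delta Z,\delta Q)\in\Pi$, let $\partial_\delta$ denote the derivative with respect to $\pi$ in direction $\delta$, at a fixed point of $\mathbb R^n$.

**Lemma 4.1.** *Let $\pi$ have properties* (a)–(c). *There is $c>0$ such that the following holds for every regular $y$ at which $\gamma$ and $\varphi$ are differentiable with respect to $\pi$.*

(i) *If $\gamma(y)<c$, then $|\partial_\delta\gamma(y)|\ge c$ for some $\delta$ with $|\delta|\le1$. If $y=T(x)$ with regular $x$, then $\delta$ can be chosen so that $T_{\pi+t\delta}(x)=y$ for small $|t|$.*

(ii) *If $\varphi(y)<c$, then $|\partial_\delta\varphi(y)|\ge c$ for some $\delta=(0,\delta Q)$ with $|\delta|\le1$. If $y=T(x)$ with regular $x$, then $\delta$ can be chosen so that $\delta Q(x)=0$.*

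**Proof.** It suffices to find uniformly bounded directions $\delta$. We use the following fact: if a differentiable minimum is attained by a differentiable member of the family, both have the same derivative.

(i) Choose unit singular vectors $\kappa,\mu$ with $C(y)\kappa=\gamma(y)\mu$ and $C(y)^T\mu=\gamma(y)\kappa$. Then

$$\partial_\delta\gamma(y)=\mu^T\partial_\delta C(y)\,\kappa.$$

By (b), $|C(y)\hat y|\ge c$. So $\kappa$ stays away from $\mathbb Ry$ when $\gamma(y)$ is small. Hence there is a uniformly bounded linear form $\lambda_1$ with $\lambda_1(y)=0$ and $\lambda_1(\kappa)=1$. Put $e_i=Dg_i(Z_iy)^T/|Dg_i(Z_iy)|^2$. The choice $\delta Z_i=\mu_ie_i\lambda_1$, $\delta Q=0$ gives $\partial_\delta\gamma(y)=1$. This proves the first statement.

For the second, normalize $|x|=1$. The equation $T(x)=y$ reads

$$Dg_i(Z_ix)\,[Z_iy-Q_i(x)]=0\qquad(i=1,\dots,n).\tag{4.1}$$

Suppose the statement fails. Then there is a sequence of pairs $(x,y)$ with $\gamma(y)\to0$ such that $\partial_\delta\gamma(y)\to0$ for every bounded sequence of directions that preserve (4.1). We omit the sequence index.

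For $i\in\beta$, let $\nu_i$ and $\theta_i$ be the unit vectors in the directions of $Z_ix$ and $Z_iy$. For $i\notin\beta$, let $\nu_i=1$. We may assume that $\kappa,\mu,\nu_i,\theta_i,C(y)$ converge, and we mark their limits by bars. We may also assume that each $|Z_iy|$ converges in $[0,\infty]$. Then

$$\bar C\bar\kappa=0,\qquad\bar\mu^T\bar C=0.\tag{4.2}$$

Fix $i$ with $\bar\mu_i\ne0$. We vary only $Z_i$ and $Q_i$, and we claim that

$$i\in\beta,\quad\text{and}\quad\bar\theta_i\text{ is special or }Z_i\bar\kappa=0.\tag{4.3}$$

First take $\delta Z_i=\nu_i\lambda_1$ and $\delta Q_i=0$. For small $|t|$ this changes neither $Z_iy$ nor $Dg_i(Z_ix)$, so it preserves (4.1). It gives

$$\partial_\delta\gamma(y)=\mu_i\,Dg_i(Z_iy)\nu_i.$$

Since this tends to zero, we have $i\in\beta$ and $Dg(\bar\theta_i)\bar\nu_i=0$. If $|Z_iy|\to\infty$, then (4.1) also yields $Dg(\bar\nu_i)\bar\theta_i=0$, so $\bar\theta_i$ is special.

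It remains to consider bounded $|Z_iy|$ and non-special $\bar\theta_i$. By (c) and (2.7), there is a uniformly bounded linear form $\lambda_2$ with $\lambda_2(x)=0$ and $\lambda_2(y)=1$. For a unit vector $e\in\mathbb R^2$, take

$$\delta Z_i=e\lambda_2,\qquad\delta Q_i=e\langle x,\cdot\rangle^2.$$

This changes neither $Z_ix$ nor $Z_iy-Q_i(x)$, so it preserves (4.1). By (2.3),

$$\partial_\delta\gamma(y)=\mu_i\Big[\frac{\chi(\theta_i)}{|Z_iy|}\langle\theta_i^\perp,e\rangle\langle\theta_i^\perp,Z_i\kappa\rangle+\lambda_2(\kappa)\,Dg(\theta_i)e\Big].$$

The choice $e=\theta_i$ gives $\lambda_2(\kappa)\to0$, since $g(\bar\theta_i)\ne0$. The choice $e=\theta_i^\perp$ then gives $\langle\bar\theta_i^\perp,Z_i\bar\kappa\rangle=0$, since $\chi(\bar\theta_i)\ne0$. So $Z_i\bar\kappa$ is a multiple of $\bar\theta_i$. By (4.2), it is annihilated by $Dg(\bar\theta_i)$, whereas $Dg(\bar\theta_i)\bar\theta_i\ne0$. Thus $Z_i\bar\kappa=0$, and (4.3) is proved.

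For each $i$ with $\bar\mu_i\ne0$, take the row $Dg(\bar\theta_i)Z_i$ if $\bar\theta_i$ is special, and both rows of $Z_i$ otherwise. By (4.2) and (4.3), these rows are linearly dependent and annihilate $\bar\kappa\ne0$. This contradicts (a).

(ii) Now normalize $|y|=1$. Let $\xi$ attain the minimum defining $\varphi(y)$. Let $\kappa$ be its component orthogonal to $y$, a unit vector, and put $\mu=G(y)\xi/\varphi(y)$.

Choose a uniformly bounded linear form $\lambda$ with $\lambda(y)=1$. For the second statement, require also $\lambda(x)=0$, which is possible by (c). With $e_i$ as above, put

$$\delta Q_i=\mu_ie_i\,\langle\kappa,\cdot\rangle\,\lambda(\cdot).$$

Then $\delta Q(y)=0$, and $\delta Q(x)=0$ when required. So $T(y)$ is unchanged, and $\partial_\delta G(y)=\mu\kappa^T$. Hence $\partial_\delta\varphi(y)=\mu^T\mu\,\kappa^T\xi=1$. ■

### The rate of approach

From now on, $\rho=1.95$. What matters is that $\rho<2$.

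**Theorem 4.2.** (*orbits of the model*) *For almost every $\pi$ there is $K$ such that the following holds for all $M>0$. For all $x_0$ with $\frac12<|x_0|<1$ outside a set of measure at most $Ke^{-M/1600}$, all iterates $x_k$ are regular and*

$$\Delta(x_k)\ge\exp(-M\rho^k)\qquad(k\ge0).\tag{4.4}$$

**Proof.** By Lemmas 2.1 and 3.2 and Fubini's theorem, we may assume that $\pi$ has properties (a)–(c) and that $e^{L(\cdot,\pi)/4}$ is integrable on the annulus. Fix $x_0$ in the annulus with $L=L(x_0,\pi)<\infty$. Put

$$a_k=\log^+\frac1{\varphi(p_k)},\qquad b_k=\log^+\frac1{\gamma(p_k)},\qquad s_k=\sum_{j<k}(a_j+b_j),$$

and $\ell_k=2L+K(k+1)^2$. The constant $K$ in $\ell_k$ will be enlarged finitely many times, independently of $x_0$ and $k$.

*Step 1: variations at an intermediate time.* Suppose the derivative of $p\mapsto T(p)/|T(p)|$ at $p=p_j$ maps a tangent vector $\xi$ of the sphere to $\xi'$. By (2.5),

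$$G(p)\xi-|T(p)|\,C(p)\xi'\in\mathbb R\,G(p)p.$$

With (2.7), this gives $|\xi|\le Ke^{a_j+b_j}|\xi'|$. Hence the derivative $\Phi_j$ of $p_0\mapsto p_j$ satisfies $\|\Phi_j^{-1}\|\le K^je^{s_j}$.

Let $W_j=\partial p_j/\partial\pi$. A variation $(\xi,\delta)$ of $(p_j,\pi)$ is produced by the variation $(\Phi_j^{-1}(\xi-W_j\delta),\delta)$ of $(p_0,\pi)$. For $j\le k$ and $F\in\mathcal F_k$, let $\dot F$ be the resulting derivative of $F$. Applying (3.1) to $F$ and to the coordinates of $p_j$, we obtain

$$|\dot F|\le\exp(s_j+\ell_k)\,(|\xi|+|\delta|)\,|F|.\tag{4.5}$$

*Step 2: estimates without delay.* Use (4.5) with $j=k$ and $\xi=0$. The first statements of Lemma 4.1 give

$$a_k\le s_k+\ell_k,\qquad b_k\le s_k+\ell_k.\tag{4.6}$$

Here and below, the case $\varphi\ge c$ or $\gamma\ge c$ is covered by the constant in $\ell_k$. For $i\in\beta$, the variation $\delta Z_i=\theta\langle p_k,\cdot\rangle$, with $\theta$ the direction of $Z_ip_k$, gives

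$$\log(1/|Z_ip_k|)\le s_k+\ell_k.\tag{4.7}$$

*Step 3: estimates with delay.* Let $k\ge1$ and $\gamma(p_k)<c$. Take $\delta$ from Lemma 4.1(i) with $x=x_{k-1}$. The variation $(0,\delta)$ of $(p_{k-1},\pi)$ leaves $p_k$ fixed. So (4.5) with $j=k-1$ gives

$$b_k\le s_{k-1}+\ell_k\qquad(k\ge1).\tag{4.8}$$

Next let $k\ge2$ and $\varphi(p_k)<c$. Take $\delta$ from Lemma 4.1(ii) with $x=x_{k-1}$. Since $\delta Z=0$, it does not change $C$. At $p=p_{k-2}$, choose $\xi\perp p$ with

$$G(p)\xi+\partial_\delta R(p)\in\mathbb R\,R(p).$$

This is possible by (2.5), and the definition of $\varphi$ gives $|\xi|\le Ke^{a_{k-2}}$. The variation $(\xi,\delta)$ of $(p_{k-2},\pi)$ leaves $p_{k-1}$ fixed to first order. Since $\delta Q(p_{k-1})=0$, the same is true of $p_k$. So (4.5) with $j=k-2$ gives

$$a_k\le s_{k-2}+a_{k-2}+\ell_k\qquad(k\ge2).\tag{4.9}$$

*Step 4: the recursion.* Choose $A=200L+K'$, with a constant $K'$ so large that $\ell_k\le0.01A\rho^k$ for all $k$. We claim that

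$$a_k\le0.4A\rho^k,\qquad b_k\le0.6A\rho^k.$$

For $k=0,1$, this follows from (4.6). If it holds at all indices below $j$, then $s_j\le A\rho^j/(\rho-1)$. The induction step follows from (4.8) and (4.9), because

$$\frac1{\rho(\rho-1)}+0.01<0.6,\qquad\frac1{\rho^2(\rho-1)}+\frac{0.4}{\rho^2}+0.01<0.4.$$

Together with (4.7), we get $\Delta(x_k)\ge\exp(-2A\rho^k)$. Thus (4.4) holds whenever $400L+2K'\le M$. Markov's inequality for $e^{L/4}$ bounds the measure of the remaining points. ■

## 5 Newton's method applied to complementarity problems

### Comparison with the model

**Lemma 5.1.** *Let $z\in C^3$, and let its parameter have property* (b). *There are $K_1,q\ge1$ with the following property. If $x$ is regular and*

$$|x|\le\omega\le(\Delta(x)/K_1)^q,$$

*then $T$ and $N$ are defined and $C^1$ on $B(x,\omega|x|)$. With $E=DT(x)^{-1}$, we have*

$$|T(x)|\le\frac{|x|^2}\omega,\qquad\|E\|\,|T(x)|\le\frac{|x|}\omega,\qquad|E(N(x)-T(x))|\le\frac{|x|^2}\omega.\tag{5.1}$$

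*For all $x'$ in this ball,*

$$\max\{\|E\,DT(x')-I\|,\ \|E\,DN(x')-I\|\}\le\frac1{4\omega}\Big(\frac{|x'-x|}{|x|}+|x|\Big)\le\frac12.\tag{5.2}$$

**Proof.** Put $\lambda=|x|$, $p=\hat x$ and $\Delta=\Delta(x)$. On $|\xi|\le2$, Taylor's formula gives

$$\lambda^{-1}f(\lambda\xi)=Z\xi+O(\lambda)\quad\text{in the }C^2\text{-norm},$$

$$\lambda^{-2}[Df(\lambda\xi)\lambda\xi-f(\lambda\xi)]=Q(\xi)+O(\lambda)\quad\text{in the }C^1\text{-norm}.$$

Let $\lambda\le c\Delta^2$ and $|\xi-p|\le c\Delta^2$, with small $c$. For $i\in\beta$, the vectors $Z_i\xi$ and $\lambda^{-1}f_i(\lambda\xi)$ lie in the ball of radius $\Delta/2$ around $Z_ip$. On this ball, the $j$-th derivative of $Dg$ is $O(\Delta^{-j})$. Consequently, $C(\xi)$ and $Dh(\lambda\xi)$ differ from $C(p)$ by at most $\Delta/2$, and their inverses have norm at most $2/\Delta$.

By (2.4) and the product rule, there is a fixed exponent $q_0$ such that, on $B(p,c\Delta^2)$,

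$$\|T\|_{C^2}=O(\Delta^{-q_0}),\qquad\|\lambda^{-2}N(\lambda\,\cdot)-T\|_{C^1}=O(\lambda\Delta^{-q_0}).$$

Further, $|T(p)|=O(\Delta^{-1})$ and $\|G(p)\|=O(\Delta^{-2})$. For any vector $\zeta=\kappa+\tau p$ with $\kappa\perp p$, we have

$$|\kappa|\le|G(p)\zeta|/\Delta,\qquad2|\tau|\,|R(p)|\le|G(p)\zeta|+\|G(p)\|\,|\kappa|.$$

By (b), it follows that $\|DT(p)^{-1}\|=O(\Delta^{-3})$. Since $E=\lambda^{-1}DT(p)^{-1}$, all assertions follow by rescaling, once $q$ and $K_1$ are large enough. ■

### The main theorem

**Theorem 5.2.** (*generic convergence without strong regularity*) *Let $n\ge2$, let the NCP-function $g$ satisfy* (2.1) *and* (2.2), *and fix $u^*,v^*\ge0$ in $\mathbb R^n$ with $\langle u^*,v^*\rangle=0$. There is a null set $\mathcal E$ in the space of first and second derivatives with the following property.*

*Let $z$ be $C^3$ near $x^*$, with $z(x^*)=(u^*,v^*)$ and $(Dz(x^*),D^2z(x^*))\notin\mathcal E$. Then there is $\eta>0$ such that, as $r\downarrow0$, all $x^0\in B(x^*,r)$ outside a subset of relative measure $O(r^\eta)$ satisfy:*

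(i) *The iteration* (1.2) *is well defined. Near each iterate $x^k$, the function $h$ is $C^1$, and $Dh(x^k)$ is nonsingular.*

(ii) *The estimate* (1.3) *holds for all $k$. In particular, the Q-order of convergence is at least two, and*

$$|x^k-x^*|\le|x^0-x^*|^{2^k/10}.$$

**Proof.** Let $x^*=0$, and let $\mathcal E$ correspond to the parameters excluded in Lemma 2.1 and Theorem 4.2. For small $r$, put

$$\omega_k=r^{\rho^k/100},\qquad d_k=r^{2^{k-1}}.$$

All smallness requirements on $r$ below are independent of $j$ and $k$.

*Step 1: good orbits of the model.* Let $\mathcal A_r=\{r/2<|x|<r\}$. Let $\Omega_j$ be the open set of all $x_0\in\mathcal A_r$ whose $T$-iterates $x_0,\dots,x_j$ are regular and satisfy $(\Delta(x_k)/K_1)^q>\omega_k$.

Apply Theorem 4.2 with $M=\log(1/r)/(200q)$. By homogeneity, there is $\eta\in(0,\frac13)$ such that, uniformly in $j$,

$$\operatorname{meas}\Omega_j\ge(1-O(r^\eta))\operatorname{meas}\mathcal A_r.\tag{5.3}$$

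Let $x_0\in\Omega_j$ and $r_k=|x_k|$. As long as $r_k\le\omega_k$, (5.1) gives $r_{k+1}\le r_k^2/\omega_k$. Since $\sum_{k\ge0}\rho^k2^{-k-1}=20$, induction yields

$$r_k\le r^{0.8\cdot2^k}=d_k^{1.6}\le d_k^{0.02}\le\omega_k\qquad(k\le j).\tag{5.4}$$

So Lemma 5.1 applies at each $x_k$, with $\omega=\omega_k$ and $E_k=DT(x_k)^{-1}$.

*Step 2: pulling back.* Put $B_k=B(x_k,d_kr_k)$. For $k<j$ and $y\in B_{k+1}$, (5.1) and (5.4) give

$$|E_k(y-N(x_k))|\le\frac{r_k(d_k^2+r_k)}{\omega_k}\le2r_kd_k^{1.58}\le\frac{d_kr_k}4.$$

By (5.2) and the contraction principle, $y$ has exactly one $N$-preimage in $B_k$, and it is an interior point. Hence there is a unique Newton orbit $x'_0,\dots,x'_j$ with $x'_k\in B_k$ and $x'_j=x_j$. Define $\Psi_j(x_0)=x'_0$.

For $k<j$, we have $r_k/2\le|x'_k|\le2r_k\le d_k$, and therefore

$$|x'_{k+1}|\le2r_k^2/\omega_k\le8|x'_k|^2/\omega_k.$$

Moreover, $|x'_k|^{-\varepsilon_k}\ge d_k^{-\varepsilon_k}=r^{-\rho^k/20}\ge8/\omega_k$. So the first $j$ Newton steps from $\Psi_j(x_0)$ satisfy (i) and (1.3).

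*Step 3: preservation of measure.* Locally, $\Psi_j$ is $T^j$ followed by $j$ local inverses of $N$. So it is $C^1$. By (5.2) and (5.4),

$$|\det D\Psi_j(x_0)|=\prod_{k<j}|\det E_kDN(x'_k)|^{-1}\ge\prod_{k\ge0}(1+d_k^{0.98})^{-n}=1-O(r^{0.49}).$$

The map $\Psi_j$ is also injective. Indeed, suppose $\Psi_j(x_0)=\Psi_j(\tilde x_0)$. Then both model orbits are close to the same Newton orbit. This gives $x_j=\tilde x_j$ and

$$|x_k-\tilde x_k|\le d_k(|x_k|+|\tilde x_k|)\le3d_kr_k\le\omega_kr_k.$$

By (5.2), $T$ is injective on $B(x_k,\omega_kr_k)$. Backward induction gives $x_0=\tilde x_0$.

Let $\mathcal G_j$ be the set of starting points whose first $j$ steps satisfy (i) and (1.3). It contains $\Psi_j(\Omega_j)$. Since $|\Psi_j(x_0)-x_0|\le r^{3/2}$, the part of this image outside $\mathcal A_r$ has measure $O(r^{n+1/2})$. With (5.3) and the change of variables formula, we obtain

$$\operatorname{meas}(\mathcal A_r\setminus\mathcal G_j)=O(r^{n+\eta})$$

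uniformly in $j$. The sets $\mathcal G_j$ decrease, so the same bound holds for their intersection. Summing over the radii $2^{-i}r$ gives the assertion for the ball.

The last estimate in (ii) follows from $\prod_k(1-\varepsilon_k/2)>1/10$. ■

By (i), it does not matter which generalized derivative is prescribed at the nonsmooth points of $h$.

### Scope and bounds of the result

Strong regularity forces all $\det J(\alpha)$ to have the same sign. Reversing the signs of $Du_i(x^*)$ for a nonempty set of degenerate indices destroys this property. So the $2^{|\beta|}$ sign changes map the set of strongly regular derivatives to disjoint sets. This proves the probability bound stated in §1.

At the remaining solutions, the exceptional starting points cannot be avoided in general.

**Proposition 5.3.** *Let $g$ satisfy* (2.1) *and* (2.2), *and let $z\in C^1$. Suppose that $x^*$ is b-regular but not strongly regular, and that the $2|\beta|$ gradients $Du_i(x^*),Dv_i(x^*)$, $i\in\beta$, are linearly independent. Then every neighborhood of $x^*$ contains a point near which $h$ is $C^1$ and at which $Dh$ is singular. In particular, $h$ is not BD-regular at $x^*$.*

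**Proof.** The function $\det J(\alpha)$ is affine in each $\alpha_i$. It vanishes somewhere, but at no vertex. So it takes both signs at vertices.

Given a vertex $\alpha$, choose $\xi$ with $Dz_i(x^*)\xi=(\alpha_i,1-\alpha_i)$ for $i\in\beta$. As $t\downarrow0$, the matrix $Dh(x^*+t\xi)$ tends to $J(\alpha)$ multiplied by a positive diagonal matrix. Hence $\det Dh$ takes both signs arbitrarily close to $x^*$.

The functions $u_i,v_i$, $i\in\beta$, are part of a local coordinate system. In a small coordinate ball around $x^*$, the set where all $z_i$, $i\in\beta$, are nonzero is therefore connected. On this set $\det Dh$ is continuous, so it has a zero. ■

If $1\le|\beta|\le n/2$, these hypotheses hold for almost every derivative that is not strongly regular. Theorem 5.2 applies to almost all of these problems.

**Remarks.**

(i) Under strong regularity, [13] gives convergence from every nearby point and needs only $z\in C^1$. Theorem 5.2 enlarges the class of solutions, but does not replace that statement.

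(ii) The set $\mathcal E$ depends on $g$ and $(u^*,v^*)$, but not on the terms of $z$ of order three or higher. The proof does not describe it explicitly.

(iii) The derivatives of standard NCP's with $v(x)=x$, and those of KKT systems, form null sets. Theorem 5.2 makes no assertion about these classes. The variations in Lemma 4.1 need not preserve their structure.
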